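# The Linear Laws of Usable Information for Generative Models, with a Random Oracle or under Hardness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which information inequalities hold for predictive $\mathcal V$-entropy when $\mathcal V$ consists of polynomial-size generative models and all terms are conditioned on a common context. Three rules always hold: a model can discard an output, ignore an input, or be run after another model. We prove that, relative to a random oracle, these rules generate every valid linear inequality, for any number of variables. In that setting the valid inequalities form a polyhedral cone, and Shearer's inequality fails by an unbounded factor. The same rules are complete there for polynomial-time Kolmogorov complexity, and changing one rule gives all laws of Yao's compression entropy.

Without oracles, we prove the classification for generative models and Kolmogorov complexity from subexponentially secure obfuscation and injective one-way functions, together with a new worst-case direct product hypothesis for satisfiability. A search form of that hypothesis is necessary for the generative classification.

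## 1 Introduction

Much of information theory is done by adding up inequalities between entropies. Xu et al. (2020) introduced $\mathcal V$-entropy to measure uncertainty for an observer with limited computation. They noted that Shannon's algebra is lost in general, and asked whether it could be recovered for a simple class such as polynomial-time models. Cryptography is known to obstruct the chain rule (Longpré & Watanabe, 1995; Finzi et al., 2026). This leaves open which inequalities an efficient observer can still use.

For an example, take three variables. Suppose that for each pair we have a generative model with a log-loss of $n$ bits. Shearer's inequality bounds the Shannon entropy of the triple by $1.5n$. Running two of the models gives an efficient generator with loss $2n$. Is there always a better efficient way to combine them?

We answer all linear questions of this kind, for inequalities that are required to hold given an arbitrary common context. Relative to a random oracle, **the only valid inequalities are those obtained by running models one after another** (Theorem 1). Every positive integer table of entropies that respects such compositions is realized, after scaling and up to logarithmic error, by an efficiently samplable source. In the example, $2n$ cannot be improved. The theorem also gives all linear inequalities, in the same setting, for two older measures: polynomial-time Kolmogorov complexity and Yao's entropy.

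We then remove the oracle for generative models and Kolmogorov complexity. Assume subexponentially secure obfuscation and injective one-way functions. We show that *any* additional inequality would give an efficient test that recognizes $T$ uniquely satisfiable $n$-variable circuits with probability $2^{-\rho Tn}$, where $\rho$ can be made arbitrarily small by choosing the constant $T$ (Theorem 2). Guessing the assignments achieves $2^{-Tn}$. Conversely, an efficient way to *find* the assignments with any rate $\rho<1$ gives an additional inequality for generative models (Proposition 4).

## 2 Definitions and Notations

A *source* is a tuple $(Z,X_1,\dots,X_m)$ of jointly distributed bit strings of fixed lengths. The *context* $Z$ is given to every model, like a prompt. Write $X_A=(X_i)_{i\in A}$. A *task* is a pair $e=(A_e|B_e)$ of disjoint subsets of $[m]$ with $A_e\ne\varnothing$, and $\mathcal E$ is the set of tasks. Logarithms are binary, and $m$ is constant in asymptotic statements.

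**Definition 1 (Generative $\mathcal V$-entropy).** A randomized circuit $G$ defines a model $f[x](y)=\Pr[G(x)=y]$, with $f[\varnothing]=f[0\cdots0]$. Let $\mathcal V_s$ be the set of models defined by circuits with at most $s$ wires. Put
$$H_s(A|B)=\min_{f\in\mathcal V_s}\mathbb E\big[-\log f[Z,X_B](X_A)\big].$$

Inputs can be hard-wired, so $\mathcal V_s$ has the optional ignorance property that Xu et al. require of a predictive family.

**Definition 2 (Law).** Let $c\in\mathbb R^{\mathcal E}$. The inequality $\sum_e c_e h(e)\ge0$ is a *law* for $H$ if there is a constant $k$ such that
$$\sum_{c_e<0}|c_e|\,H_{s^k}(e)\ \le\ \sum_{c_e>0}c_e\,H_s(e)+k\log s\tag{1}$$
for every source and every $s\ge2$ that is at least its total length.

A law may thus use polynomially more computation and lose logarithmically many bits.

### 2.1 Important Related Measures

Definition 2 applies unchanged to the following two quantities. A minimum over the empty set is $\infty$.

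1. **Time-bounded Kolmogorov complexity.** For individual strings $(z,x_1,\dots,x_m)$, let $K_s(A|B)$ be the least length of a program with which a fixed efficient universal machine prints $x_A$ from $(z,x_B)$ in $s$ steps. A law must hold for all strings.

2. **Compression entropy** (Yao, 1982). Consider deterministic circuits of size at most $s$ with $\mathrm{Dec}(x,\mathrm{Enc}(x,y))=y$ for all $x,y$. Let $L_s(A|B)$ be the least expected length of $\mathrm{Enc}((Z,X_B),X_A)$. Up to $O(\log s)$, this is the $\mathcal V$-entropy of the subprobability models $2^{-|\mathrm{Enc}(x,y)|}/(s+1)$, whose likelihoods can be evaluated.

## 3 Properties of Generative $\mathcal V$-entropy

### 3.1 Elementary Properties

Set $h(\varnothing|B)=0$. For pairwise disjoint $A,B,C$, consider the rules
$$
\begin{aligned}
\textbf{Discard:}&& h(A|B)&\le h(A\cup C|B),\\
\textbf{Ignore:}&& h(A|B\cup C)&\le h(A|B),\\
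\textbf{Chain:}&& h(A\cup C|B)&\le h(A|B)+h(C|A\cup B),\\
\textbf{Reveal:}&& h(A|B\cup C)&\le h(A\cup C|B).
\end{aligned}
$$
Let $\mathcal P\subset\mathbb R^{\mathcal E}$ be the cone defined by Discard, Ignore and Chain. Let $\mathcal P'$ be defined by Reveal, Ignore and Chain. Both consist of nonnegative vectors, and $\mathcal P\subseteq\mathcal P'$.

A *plan* for $(A|B)$ is a sequence of tasks $e_1,\dots,e_r$ such that, with $R_0=B$ and $R_j=R_{j-1}\cup A_{e_j}$, we have $B_{e_j}\subseteq R_{j-1}$ and $A\subseteq R_r$. It is *internal* if it mentions only variables in $A\cup B$. Given weights $w\ge0$ on tasks, let $w^*(e)$ be the least total weight of a plan for $e$. Let $w^\circ(e)$ be the least total weight of an internal plan.

**Proposition 1.** *We have $w^*\in\mathcal P$, $w^\circ\in\mathcal P'$ and $w^*\le w^\circ\le w$. If $d\in\mathcal P$ then $d^*=d$. If $d\in\mathcal P'$ then $d^\circ=d$.*

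**Proposition 2.** *Every nonnegative combination of Discard, Ignore and Chain is a law for $H$ and $K$. For $H$, it holds with $ms$ in place of $s^k$ and with no error term. Every nonnegative combination of Reveal, Ignore and Chain is a law for $L$. These statements also hold relative to any oracle.*

### 3.2 On the difference from Shannon's inequalities

The functions $g(A)=d(A|\varnothing)$ with $d\in\mathcal P$ are exactly the monotone subadditive functions vanishing at $\varnothing$. The rules imply both properties, and conversely we can take $d(A|B)=g(A)$. Shannon entropy is also submodular.

For $m\ge4$, Shannon entropy obeys infinitely many independent inequalities (Matúš, 2007). In contrast, $\mathcal P$ is cut out by at most $3\cdot4^m$ inequalities, so linear programming decides what follows from the rules.

## 4 Completeness Guarantees

### 4.1 With a random oracle

Here sources, circuits and programs may query a uniformly random function $O:\{0,1\}^*\to\{0,1\}$. Circuits are chosen after $O$ and may depend on all of it.

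**Theorem 1.** *With probability one over $O$, the following hold for every $m$.*

1. *For every $d\in\mathcal P$ with positive integer entries, there are polynomial-time samplable sources of length $O(n)$ such that, for all large $n$, all $s\ge n^3$ and all tasks $e$,*
$$nd_e-O(\log s)\le H_s(e)\le nd_e .$$
2. *For every $d\in\mathcal P'$ with positive integer entries, the same holds for $L_s$, with upper bound $nd_e+1$.*
3. *The laws for $H$, and the laws for $K$, are exactly the nonnegative combinations of Discard, Ignore and Chain. The laws for $L$ are exactly those of Reveal, Ignore and Chain.*

The context holds a lock for each task $e$. The lock releases $X_{A_e}$ when given $X_{B_e}$ and a password of $nd_e$ bits. The proof shows that a generator must pay in full for every password it uses.

With a different oracle, the context can be removed.

**Proposition 3.** *There is an oracle relative to which the classification for $H$ and $K$ holds even if (1) is required only when $Z$ is empty.*

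### 4.2 Without an oracle

Let $\mathrm{USAT}_b$ be the satisfiability problem for circuits with $n$ variables and size $n^b$, promised to have at most one satisfying assignment. For a promise problem $\Pi$, let $\Pi^T$ be the problem of deciding whether $T$ instances, each obeying the promise, are all YES instances.

**Hypothesis 1 (Direct product).** There are constants $b$ and $\rho>0$ for which the following is impossible, for every fixed $T$. A polynomial-size family of randomized circuits, for all large $n$ and some $p\ge2^{-\rho Tn}$, accepts every YES instance of $\mathrm{USAT}_b^T$ with probability at least $p$ and every NO instance with probability at most $p/n$.

This hypothesis is introduced here and is not a standard assumption. For $T=1$, it follows if $\mathrm{USAT}_b$ needs circuits of size $2^{\Omega(n)}$.

It also holds, for every $\rho<1$, against tests that can only evaluate their input circuits, at polynomially many points $q$. To see this, give such a test $T$ random point functions. A run that misses the $i$-th point is also a run on a NO instance. Hence $p\le Tp/n+(q2^{-n})^T$.

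An *indistinguishability obfuscator* is an efficient randomized compiler that preserves the function of a circuit, and whose outputs on equivalent circuits of equal size are indistinguishable (see Jain, Lin & Sahai, 2021). A primitive is *subexponentially secure* if, for some $\delta>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$.

**Theorem 2.** *Assume Hypothesis 1, and assume that subexponentially secure indistinguishability obfuscators and injective one-way functions exist. Then, for every $m$, the laws for $H$, and the laws for $K$, are exactly the nonnegative combinations of Discard, Ignore and Chain.*

The classification for $H$ itself implies a direct product statement, for search in place of decision.

**Proposition 4.** *Fix $T\ge1$ and $0\le\rho<1$. Suppose randomized circuits of size $\mathrm{poly}(N)$ find the assignments of any $T$ uniquely satisfiable circuits of size $N$ in $n\le N$ variables, with probability at least $2^{-\rho Tn}/\mathrm{poly}(N)$. Then, for $m=T+1$,*
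$$h([T]\,|\,\{m\})+(T^2-\rho T)\,h(\{m\}|\varnothing)\ \le\ T\sum_{i=1}^T h(\{i,m\}|\varnothing)\tag{2}$$
*is a law for $H$, and it does not follow from Discard, Ignore and Chain.*

In particular, proving the classification with no assumption would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 5 Structure Learning with Generative Models

Structure learning assembles a joint model from models of small groups of variables. Theorem 1 gives the best guarantee that any such method can derive from the losses of its components.

**Corollary 1.** *The following holds with probability one over a random oracle. Let $F\subseteq\mathcal E$ have positive integer weights $w$, and suppose the cheapest plan for $([m]|\varnothing)$ using tasks in $F$ has finite weight $W$. Then there are sources on which each $e\in F$ has a polynomial-size generator with loss at most $nw_e$, while every polynomial-size joint generator has loss at least $nW-O(\log n)$.*

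To prove this, give weight $W$ to all other tasks and apply Theorem 1 to $w^*$.

Suppose $F$ consists of the tasks $(\{i\}|\varnothing)$ and $(\{i\}|\{j\})$, and conditioning does not increase the weights. A cheapest plan is then a maximum directed spanning tree for the differences $w(\{i\}|\varnothing)-w(\{i\}|\{j\})$. This is the Chow–Liu objective of Xu et al.

For larger groups, the guarantee can be far from Shannon's. Index the variables by the nonzero vectors of $\mathbb F_2^r$. Give weight one to $(A_u|\varnothing)$ for each $u\neq0$, where $A_u=\{v:\langle u,v\rangle=1\}$. Every variable lies in more than half of these sets, so Shearer's inequality would bound the joint entropy by $2n$. A cover needs $r$ sets, so relative to a random oracle the best efficient loss can be $rn-O(\log n)$. The case $r=2$ is the example in the introduction.

## 6 Related Work

**Information inequalities.** Hammer et al. (2000) proved that Shannon entropy and unbounded Kolmogorov complexity satisfy the same linear inequalities. Bauwens et al. (2022) carried these inequalities over to space-bounded complexity. Our results address the corresponding question for polynomial time. The three rules are a numerical form of Armstrong's axioms for dependencies. Naumov & Tao (2015) studied such axioms for dependencies with a budget, with no computational constraint.

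**Computational notions of entropy.** The closest earlier results concern symmetry of information and chain rules. Longpré & Watanabe (1995) showed that one-way functions refute time-bounded symmetry, and Lee & Romashchenko (2005) gave oracle counterexamples. Hirahara et al. (2023) and Hirahara, Lu & Nanashima (2024) characterized one-way functions by its average-case failure. Goldberg et al. (2026) study nondeterministic versions. Finzi et al. (2026) exhibit order dependence for time-bounded likelihood models. These works examine particular identities, and do not determine the whole cone of valid inequalities.

**Exponentially small success probabilities.** Paturi & Pudlák (2010) studied this regime for satisfiability, and the iteration in Theorem 2 is modeled on their amplification lemma. Direct product statements for search appear in Drucker (2013) and, as assumptions, in Holmgren & Lombardi (2018). Huang, Ilango & Ren (2023) used witness encryption to relate satisfiability to conditional time-bounded complexity.

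**Proof techniques.** We use counting in the style of Gennaro & Trevisan (2000), the multi-instance method for handling advice (see Chung et al., 2020), and isolation (Valiant & Vazirani, 1986). We also use punctured programs (Sahai & Waters, 2014) and the input-by-input hybrid of Canetti et al. (2015).

## 7 Conclusion

Relative to a random oracle, and without one under the assumptions of Theorem 2, sequential composition accounts for every linear law of generative $\mathcal V$-entropy given a context. The resulting algebra is finite, and its optimal bounds are the costs of cheapest plans.

## A Proofs

### A.1 Proof of Propositions 1 and 2

**Proposition 1.** A task is an internal plan for itself, so $w^*\le w^\circ\le w$. In Discard, Ignore and Reveal, a plan for the right side is a plan for the left side. In Chain, we concatenate plans. Except in Discard, these operations preserve internality. Thus $w^*\in\mathcal P$ and $w^\circ\in\mathcal P'$.

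Now let $d\in\mathcal P'$ and take a plan for $(A|B)$. Ignore and Reveal give
$$d(R_j\setminus R_{j-1}\,|\,R_{j-1})\le d\big(A_{e_j}\setminus R_{j-1}\,\big|\,B_{e_j}\cup(A_{e_j}\cap R_{j-1})\big)\le d(e_j).$$
By Chain, $d(R_r\setminus B|B)\le\sum_j d(e_j)$. For an internal plan, $R_r\setminus B=A$, which proves $d^\circ=d$. If $d\in\mathcal P$, Discard handles all other plans. ∎

**Proposition 2.** Put $w_e=H_s(e)$. Each task has a cheapest plan in which every step adds a variable, and so one with at most $m$ steps. Run the optimal generators along this plan with independent coins. The probability that all steps produce the true values is the product of their likelihoods. Hence $H_{ms}(e)\le w^*(e)$. If $c$ is a nonnegative combination of the three rules, then $\langle c,w^*\rangle\ge0$, and
$$\sum_{c_e<0}|c_e|H_{ms}(e)\le\sum_{c_e<0}|c_e|w^*(e)\le\sum_{c_e>0}c_ew^*(e)\le\sum_{c_e>0}c_eH_s(e).$$

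For $K$, take $w_e=\min(K_s(e),s)$, where $s$ covers the option of writing the target out in full. Concatenating descriptions along a plan costs $O(\log s)$ extra bits and polynomial time. The same chain of inequalities applies.

For $L$, argue as for $K$ with $w^\circ$. The encoder holds every variable of an internal plan, so it can run all the component encoders. ∎

### A.2 A consequence of an additional law

Suppose $c$ is not a nonnegative combination of the rules defining $\mathcal P$. By Farkas' lemma, some rational $d\in\mathcal P$ has $\langle c,d\rangle<0$. The all-ones vector lies in $\mathcal P$. Adding a small multiple of it and scaling, we may take $d$ to have positive integer entries. The same applies to $\mathcal P'$. Set $\gamma=-\langle c,d\rangle/(3\|c\|_1)$.

**Lemma 1.** *Suppose this $c$ is a law for $H$ or for $K$, and let $a=\Theta(n)$. Take sources of polynomial length in which, for every $e$, a fixed polynomial-time algorithm always recovers $X_{A_e}$ from $(Z,X_{B_e})$ and some string of $ad_e+o(n)$ bits. Then there is a polynomial $s(n)$ such that, for each large $n$, some task has $H_s(e)\le(d_e-2\gamma)a$.*

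*Proof.* A generator can guess the string, and a program can contain it. So $H_t(e)$ and $K_t(e)$ are at most $ad_e+o(n)$ for a polynomial $t$. Running a random program of random length shows that $H_{\mathrm{poly}(u)}(e)\le\mathbb E K_u(e)+O(\log u)$. Apply the law, taking expectations in the case of $K$. For a polynomial $s$ we obtain
$$\sum_{c_e<0}|c_e|\big(H_s(e)-ad_e\big)\le a\langle c,d\rangle+o(n)=-3\gamma a\|c\|_1+o(n),$$
which gives the claim. ∎

### A.3 Proof of Theorem 1

**The source.** Let $\ell=n\max_e d_e$. Draw a salt $\sigma$ and $X_1,\dots,X_m$ from $\{0,1\}^\ell$, and passwords $p_e\in\{0,1\}^{nd_e}$, all uniformly and independently. Define the *special points*
$$u_e=(\sigma,0,e,X_{B_e},p_e),\qquad v_e=(\sigma,1,e,X_{B_e},X_{A_e}).$$
We read $O$ at such a point as a string of the required length, by appending bit indices. The context consists of $\sigma$ and all the strings
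$$Y_e=O(u_e)\oplus X_{A_e},\qquad Y'_e=O(v_e)\oplus p_e.$$

A generator that guesses $p_e$ has loss at most $nd_e$. An encoder can recover $p_e$ from $Y'_e$, check that it decodes correctly, and send it. One flag bit lets it send invalid inputs uncompressed. These circuits have size $O(n^2)$, which proves the upper bounds.

Call the $X_i$ and $p_e$ *secrets*. We can generate the same joint distribution in another order. First draw $Z$ and a background oracle uniformly. Then draw the secrets independently, and overwrite the oracle by
$$O(u_e)=Y_e\oplus X_{A_e},\qquad O(v_e)=Y'_e\oplus p_e.\tag{3}$$

**Lemma 2.** *Perform (3) for any finite set of variables and any list $F$ of weighted tasks that includes every $(\{i\}|\varnothing)$, with $nd_e\le\ell$. Fix the context and the background oracle. An algorithm that receives $X_B$ and makes $q$ queries outputs $X_A$ with probability at most $(q+1)^{2|F|}2^{-n\mu}$. Here $\mu$ is the least weight of a plan for $(A|B)$ using $F$.*

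*Proof.* Fix $X_B$ and the algorithm's coins. The *pattern* of a run lists, for each special point, the time it is first queried, or "never". There are at most $(q+1)^{2|F|}$ patterns. Fix one.

In a successful run, secrets appear in four places: the input $X_B$, the special queries, their answers (3), and the output $X_A$. Call a secret *guessed* if it first appears in a special query or in the output. The pattern determines which secrets are guessed. Let $g$ be their total length.

Given the pattern and all secrets that are not guessed, we can replay the run. A repeated query gets its earlier answer. A new query at an unlisted time is answered by the background oracle. At a listed time, we read the secrets contained in the query. Each secret needed for the answer has either appeared already or is not guessed, so we know it. The replay and the output therefore determine all guessed secrets. Success with this pattern has probability at most $2^{-g}$.

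It remains to show $g\ge n\mu$. Build a plan in time order. Add $(\{i\}|\varnothing)$ when $X_i$ is guessed. Add $e$ when $p_e$ is guessed, after the variables guessed in that query. The total weight is at most $g/n$.

By induction, this plan reaches each variable when it first appears. Indeed, a variable that is neither given nor guessed first appears in the answer to some $u_e$. Then $v_e$ has not been queried, since it contains that variable. So $p_e$ is guessed at $u_e$, and $e$ is added. The variables of $B_e$ have already appeared, so this step is allowed. The plan reaches $A$, and $g\ge n\mu$. ∎

**Circuits chosen after the oracle.** Consider an experiment that draws the source and runs one or two fixed circuits of size $s$. Suppose it succeeds with probability at most $\beta$ when the oracle is uniform on the chosen salt, whatever its values elsewhere. Let $\pi(O)$ be its success probability for a given oracle.

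The moment $\mathbb E\,\pi(O)^k$ is the probability that $k$ independent experiments sharing $O$ all succeed. Expose oracle values as they are queried. Earlier experiments touch at most $k(2s+2|\mathcal E|)$ salts, and the oracle is still uniform on all others. Hence
$$\mathbb E\,\pi(O)^k\le\big(\beta+k(2s+2|\mathcal E|)2^{-\ell}\big)^k.$$
Take $k=s^2$. By Markov's inequality,
$$\pi(O)\le2\beta+O(s^3)2^{-\ell}\tag{4}$$
except with probability $2^{-s^2}$. There are $2^{O(s\log s)}$ choices of circuits. The failure probabilities are summable over $n$ and $s\ge n^3$. By Borel–Cantelli, almost surely (4) holds for all these circuits once $n$ is large. There are only countably many choices of $m$ and $d$.

**Part 1.** By Lemma 2 and Proposition 1, a generator for $e$ outputs $X_{A_e}$ with probability at most $\beta=(s+1)^{2|\mathcal E|}2^{-nd_e}$. By (4), every generator has average likelihood at most $s^{O(1)}2^{-nd_e}$. Jensen's inequality gives the lower bound.

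**Part 2.** Fix $e=(A|B)$. Run an encoder and then a decoder. Declare success if decoding is correct and the codeword has at most $J=nd_e-C\log s$ bits, where $C$ is a large constant.

Modify the experiment by performing (3) only for tasks inside $A\cup B$. Each omitted special point contains either the password of an omitted task or a variable outside $A\cup B$. That string has at least $n$ bits and is independent of the modified run. So the two runs differ with probability at most $2s2^{-n}$.

In the modified experiment, apply Lemma 2 to the decoder on each of the fewer than $2^{J+1}$ short codewords. Here $\mu=d^\circ(e)=d_e$. We may therefore take
$$\beta=2s2^{-n}+2(s+1)^{2|\mathcal E|}s^{-C}.$$
If $n\ge C\log s$, then (4) gives $\pi(O)\le1/n$, and $L_s(e)\ge(1-1/n)J$. If $n<C\log s$, the claimed lower bound is trivial.

**Part 3.** Proposition 2 gives one inclusion. An additional law for $H$ or $K$ contradicts Part 1 by Lemma 1. For $L$, choose $d\in\mathcal P'$ as in A.2 and take $s=n^3$. Part 2 then violates (1) by $\Omega(n)$. ∎

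### A.4 Proof of Proposition 3

Let $r=\lceil\sqrt n\rceil$. For every $d$, $n$ and $\tau\in\{0,1\}^r$, draw an independent copy of the source of A.3, with the salt replaced by $(d,n,\tau)$. Extend the oracle by a table that returns the context of each copy. The new source draws $\tau$ uniformly and has variables $(\tau,X_i^\tau)$ and no context. Task $e$ can be solved from $\tau$ and $p_e^\tau$, which take $nd_e+r$ bits.

Fix a size-$s$ generator for $e$, and let $\pi_\tau$ be its success probability on copy $\tau$. Put $k=s^2$ and $\beta=(ks+1)^{2|\mathcal E|}2^{-nd_e}$. Apply Lemma 2 to the disjoint union of $k$ distinct copies, running the generator once on each. Cheapest plan weights add, so $\mathbb E\prod_{j=1}^k\pi_{\tau_j}\le\beta^k$.

By Markov's inequality and a union bound, the probability that some $k$ labels all have $\pi_\tau>2^{r+1}\beta$ is at most $2^{rk}2^{-(r+1)k}=2^{-k}$. As before, almost surely this happens for no circuit of size $s\ge n^3$ once $n$ is large. For every polynomial $s$, we get
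$$H_s(e)\ge(1-s^22^{-r})\big(nd_e-O(\sqrt n)\big)=nd_e-o(n).$$
Lemma 1 now excludes any additional law. ∎

### A.5 Proof of Theorem 2

Say that a promise problem has *cost* $a(n)$, an integer, if the following holds for every polynomial $\kappa(n)$. There are polynomial-size randomized circuits whose acceptance probability, for large $n$, is

- within $2^{-\kappa}$ of $2^{-a}$ on every YES instance, and
- $O(2^{-a-\sqrt n})$ on every NO instance.

**Lemma 3.** *Under the cryptographic assumptions, suppose $H$ or $K$ has an additional law. Then there are constants $T$ and $\varepsilon\in(0,1)$ such that, whenever $\Pi$ has cost $a=\Theta(n)$, the problem $\Pi^T$ has cost $\lceil(1-\varepsilon)Ta\rceil$.*

The lemma implies the theorem. Guessing an assignment shows that $\mathrm{USAT}_b$ has cost $n$. After $r$ applications, $\mathrm{USAT}_b^{T^r}$ has cost $a_r=(1-\varepsilon)^rT^rn+O(1)$. Choose $r$ with $(1-\varepsilon)^r<\rho$. Taking $\kappa=n^2$ and $p=2^{-a_r-1}$ contradicts Hypothesis 1.

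*Proof of Lemma 3.* Take $d$ and $\gamma$ from A.2. Put $\Delta=\sum_e d_e$, $T=\Delta!$ and $\varepsilon=\gamma/\Delta$. Fix $\kappa$, assuming without loss of generality that $\kappa\ge n^2$. Let $D$ be a test for $\Pi$ with precision $2^{-2\kappa}$. Call a quantity *tiny* if it is at most $2^{-2\kappa+O(n)}$. A sum of $2^{O(n)}$ tiny quantities is tiny.

We use an injective one-way function $g$ on $\{0,1\}^\ell$, a puncturable pseudorandom function, and an obfuscator. In a puncturable function, the value at a chosen input looks uniform even given a key that evaluates all other inputs. Such functions follow from one-way functions by the usual tree construction, which preserves subexponential security (see Sahai & Waters, 2014). Choose polynomial parameters so that all three primitives resist size $2^{2\kappa}$ with advantage $2^{-2\kappa}$. Pad all programs below to one polynomial size before obfuscating.

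**Step 1: a generator that beats every plan.** Draw $X_1,\dots,X_m$ uniformly from $\{0,1\}^\ell$. For lists $W_e\subseteq\{0,1\}^{ad_e}$ with at most $2\kappa$ elements, define
$$P_e(x,p)=\begin{cases}X_{A_e}&\text{if }x=X_{B_e}\text{ and }p\in W_e,\\ \bot&\text{otherwise.}\end{cases}$$
Let $Z$ consist of independent obfuscations of the $P_e$.

Apply Lemma 1 to the source in which the $W_e$ are independent uniform singletons. By Jensen's inequality, for each large $n$ there are a task $(A|B)$ and a polynomial-size generator $G$ that outputs $X_A$ from $(Z,X_B)$ with probability at least $2^{-(d(A|B)-2\gamma)a}$.

For general lists $W=(W_e)$, let $\Phi(W)$ be the success probability of this same $G$. Set $\Phi(W)=0$ if a list is too long. Let $\nu_e$ be the distribution of a set containing each password independently with probability $2^{-ad_e}$. For $S\subseteq\mathcal E$, let $\Phi_S=\mathbb E\,\Phi(W)$, where independently $W_e\sim\nu_e$ for $e\in S$ and $W_e=\varnothing$ otherwise.

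Under $\nu_e$, the set is a singleton with probability at least $1/4$, and that singleton is uniform. Hence
$$\Phi_{\mathcal E}\ge4^{-|\mathcal E|}\,2^{-(d(A|B)-2\gamma)a}.\tag{5}$$

**Step 2: if no plan for $(A|B)$ uses only $S$, then $\Phi_S$ is tiny.** Fix the lists. Let $R\supseteq B$ be the set of variables reachable from $B$ using $S$, and choose $j\in A\setminus R$. We use $G$ to invert $g$.

Given $g(U)$ for uniform $U$, draw $X_i$ uniformly for $i\in R$. For $i\notin R$, draw a uniform mask $V_i$ and implicitly set $X_i=U\oplus V_i$. The tuple $X$ is uniform. Without knowing $U$, we can write a program equivalent to each $P_e$:

- If $e\notin S$, the program always returns $\bot$.
- If $e\in S$ and $B_e\subseteq R$, then $A_e\subseteq R$, so we know all the constants of $P_e$.
- Otherwise choose $i\in B_e\setminus R$. On input $(x,p)$, compute $u=x_i\oplus V_i$, and return $\bot$ unless $g(u)=g(U)$. If the check passes, then $u=U$ by injectivity. The program can then compute all of $X$ and continue as $P_e$.

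Obfuscating these programs changes the success probability of $G$ by a tiny amount. A successful output contains $X_j$, which gives $U=X_j\oplus V_j$. One-wayness proves the claim.

**Step 3: a set in which every lock matters.** Choose $S$ to maximize $\Phi_S2^{-|S|\sqrt n}$. Then
$$\Phi_{S'}\le2^{-\sqrt n}\,\Phi_S\qquad\text{for all }S'\subsetneq S.\tag{6}$$
Comparison with $\mathcal E$ and (5) give $\Phi_S\ge2^{-(d(A|B)-\gamma)a}$ for large $n$. This is not tiny, so $S$ contains a plan. By Proposition 1, $t=\sum_{e\in S}d_e$ is at least $d(A|B)$. Since $t\le\Delta$,
$$\Phi_S\ge2^{-(t-\gamma)a}\ge2^{-(1-\varepsilon)ta}.\tag{7}$$

**Step 4: a test for $\Pi^t$.** Given $t$ instances, assign $d_e$ of them to each $e\in S$. Let $D_e$ run $D$ independently on these instances and accept if all runs accept. Write $\pi_e$ for its acceptance probability.

The test draws $X$ and builds the locks, with empty lists outside $S$. For $e\in S$, it draws a pseudorandom function $F_e$ and replaces the condition "$p\in W_e$" by "$D_e$ accepts with coins $F_e(p)$". It obfuscates the locks, runs $G$, and accepts if the output is $X_A$. This takes polynomial size.

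We claim that its acceptance probability is, up to a tiny error, $\mathbb E\,\Phi(W)$, where for $e\in S$ each password lies in $W_e$ independently with probability $\pi_e$.

Treat one lock at a time. In hybrid $j$, passwords below $j$ are decided by an explicit list sampled in this way, and the others by $D_e$ and $F_e$. To reach hybrid $j+1$:

1. Puncture $F_e$ at $j$ and hard-wire the decision at $j$. The function is unchanged.
2. Replace the coins $F_e(j)$ used for that decision by uniform coins. The decision becomes an independent bit of mean $\pi_e$.
3. Record that bit in the list and restore the full key. The function is unchanged.

Obfuscation justifies the first and third changes, and puncturable security justifies the second. We reject if a list exceeds $2\kappa$ elements. Its expected size is at most $2$, so this has probability at most $2^{2\kappa}/(2\kappa)!$, which is tiny. There are $2^{O(n)}$ hybrids, and the claim follows.

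**Step 5: acceptance probabilities.** If all instances assigned to $e$ are YES, then $\pi_e$ is within a tiny error of $2^{-ad_e}$. The distribution of $W_e$ is then at tiny total variation distance from $\nu_e$. So the test accepts a YES tuple with probability $\Phi_S$, up to a tiny error.

For a NO tuple, let $Q\ne\varnothing$ be the set of tasks that receive a NO instance. For $e\in Q$, we have $\pi_e\le\eta2^{-ad_e}$ with $\eta=O(2^{-\sqrt n})$. Any given nonempty list $W_e$ then has probability at most
$$\pi_e^{|W_e|}\le\eta\,2^{-ad_e|W_e|}\le4\eta\,\nu_e(W_e).$$
Thus the distribution of $W_e$ is bounded, as a measure, by $\delta_\varnothing+4\eta\nu_e$. Expand the product over $Q$ and apply (6). Up to a tiny error, the acceptance probability is at most
$$\sum_{Q'\subseteq Q}(4\eta)^{|Q\setminus Q'|}\,\Phi_{S\setminus Q'}=O(2^{-\sqrt n})\,\Phi_S.$$

Finally, $t$ divides $T$. Split $T$ instances into groups of $t$, and require independent runs of the test to accept every group. Put $a'=\lceil(1-\varepsilon)Ta\rceil$. Keep an acceptance with probability $2^{-a'}/\Phi_S^{T/t}$, hard-wired to $2\kappa$ bits. This ratio is at most one by (7). The resulting test accepts YES tuples with probability within $2^{-\kappa}$ of $2^{-a'}$, and NO tuples with probability $O(2^{-a'-\sqrt n})$. ∎

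### A.6 Proof of Proposition 4

Write $Y=X_m$. Let $G_i$ be an optimal size-$s$ generator for $(X_i,Y)$, with likelihood $P_i$ given the context. At an outcome of the source, set
$$\alpha_i=-\log P_i(x_i,y),\qquad \beta_i=-\log P_i(y),\qquad \beta=\min_i\beta_i.$$
Then $\beta\le\beta_i\le\alpha_i\le s$. A mixture of the $G_i$ shows that $H_{\mathrm{poly}(s)}(\{m\}|\varnothing)\le\mathbb E\beta+O(1)$.

To generate $X_{[T]}$ from $y$, first guess the integers $n_i=\max(0,\lfloor\beta_i\rfloor-1)$. This costs $O(\log s)$ bits. For each $i$, draw an independent uniformly random affine map from $\mathbb F_2^{n_i}$ to the coins of $G_i$. Form the circuit that accepts a point when its image makes $G_i$ output $y$ as its second component.

By pairwise independence, the probability that this circuit has exactly one solution, and that the solution generates $x_i$, is at least
$$2^{n_i}P_i(x_i,y)\big(1-(2^{n_i}-1)P_i(y)\big)\ge2^{-(\alpha_i-\beta_i)}/8.$$
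Pad the circuits to $\max_i n_i$ variables, forcing the new variables to zero. Run the assumed solver, and output the values that its answers generate. Apart from $O(\log s)$, the loss is at most
$$\sum_i(\alpha_i-\beta_i)+\rho T\max_i\beta_i\ \le\ T\sum_i(\alpha_i-\beta)+\rho T\beta\ =\ T\sum_i\alpha_i-(T^2-\rho T)\beta.$$
Here we used $\max_i\beta_i\le\beta+\sum_i(\beta_i-\beta)$. Taking expectations proves that (2) is a law.

Now give weight $1$ to each task $(\{i,m\}|\varnothing)$ with $i\le T$, and weight $T$ to all others. At $w^*\in\mathcal P$, the left side of (2) is $T^2+(1-\rho)T$ and the right side is $T^2$. So (2) does not follow from the rules. ∎

## B Limitations and Future Work

Theorem 2 assumes a decision form of the direct product hypothesis, while Proposition 4 shows only that a search form is necessary. We do not know how to close this gap.

Theorems 1 and 2 use the context. We remove it only relative to the constructed oracle of Proposition 3, so further laws might hold without oracles when $Z$ is empty. The classification for compression entropy is proved only relative to a random oracle. Families with other computational requirements, such as a fixed autoregressive order, are not covered.
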